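# Remote Empirical Coordination: Exact Binary Symmetric Regions for Two Agents or Low Rates, and the Many-Agent Fidelity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action $X$ is observed by $L$ agents through independent copies of a finite channel. From their messages, a second node must produce actions $Y$ whose joint type with $X$ is within total variation $\Delta$ of a target. Mylonakis, Stavrou and Skoglund gave inner bounds for this problem. We obtain results with matching converses.

For a uniform binary action with binary symmetric observations and target, we find the exact region for $L=2$. We also find it for every $L$ when the required correlation is at most half that of one observation. This solves the two-agent binary symmetric CEO problem with equal noise levels under Hamming distortion.

For arbitrary finite alphabets, suppose the target does not distinguish actions with the same observation law. A support condition then decides whether finitely many agents attain $\Delta=0$. If they do not, the least $\Delta$ at rate $R$ per agent (up to the uncompressed rate) is $\exp(-LE(R)+O((LR)^{3/4}))$ as $LR\to\infty$, with a single-letter $E$. For positive channels and deterministic targets, we find the least sum rate with unlimited agents up to an additive constant.

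## I. Introduction

A device in a network often has to adapt its behaviour to an action that it cannot see and that sensors measure only with noise. When the aim is to reproduce the action, this is the CEO problem of Berger, Zhang and Viswanathan [2]. Empirical coordination [3], [4] asks more generally for a prescribed joint type.

Mylonakis, Stavrou and Skoglund [1] combined the two models. Let $\hat X$ denote one observation, and let the target satisfy $X-\hat X-Y$. They showed that one agent of rate $I(\hat X;Y)$ suffices, and that rate $I(\hat X;Y|X)$ per agent suffices as $L\to\infty$. They proved no outer bound, and suggested that a single active agent is optimal for finite $L$.

More is known about the discrete CEO problem. The error exponent per unit of sum rate was found in [2] and extended to decoder side information in [5]. The standard general bounds are those of Berger and Tung [6], [7] and of Wagner and Anantharam [8]. Exact results exist for the sum rate of the binary erasure model [8] and for logarithmic loss [9]. For binary symmetric observations under Hamming distortion, [10] optimizes a particular scheme, and [11] reports that the region is unknown. Recently, Chen, Sun and Xu [12] used the bound of [8] to find, in a range of parameters, the sum rate for reproducing both components of a doubly symmetric binary source.

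In this work we strengthen both parts of [1]. Section III gives exact regions in the binary symmetric setup, for two agents and for any number of agents at low rates. Section IV identifies, for all finite alphabets, the targets that need only a finite sum rate. Section V gives the optimal fidelity exponent of every other target that can be approached. For positive channels it also sharpens the theorem of [2] from an exponent to an estimate within constant factors. The exact region for general sources at fixed $L$ and $\Delta$ remains open.

## II. General Definitions

The alphabets $\mathbb X,\hat{\mathbb X},\mathbb Y$ are finite, and logarithms are natural. Nature draws $(X,\hat X_1,\dots,\hat X_L)$ i.i.d. in time from $p_0(x)\prod_lW_x(\hat x_l)$, where $p_0>0$. The target is a channel $q$ from $\mathbb X$ to $\mathbb Y$, with rows $q_x$. For two such channels put $d(r,q)=\|p_0r-p_0q\|_{TV}$. The letter $K$ denotes positive constants that depend only on $(p_0,W,q)$ and may change from line to line.

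**Definition 1 (Coordination code).** Agent $l$ maps $\hat X_l^n$ to a message $M_l$ in a finite set $\mathcal M_l$. The decoder maps $(M_1,\dots,M_L)$ to $Y^n$. The joint type of the actions is $P_{X^n,Y^n}$.

**Definition 2 (Rate-distortion-coordination region).** The tuple $(R_1,\dots,R_L,\Delta)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies $\log|\mathcal M_l|\le n(R_l+\epsilon)$ for all $l$ and
$$\mathbb E\|P_{X^n,Y^n}-p_0q\|_{TV}\le\Delta+\epsilon .$$
Let $S_L(\Delta)$ be the least achievable sum rate ($\infty$ if there is none), and let $S_\infty(\Delta)=\inf_LS_L(\Delta)$. Let $\Delta_L(R)$ be the least achievable $\Delta$ when every agent has rate $R$.

The region is closed, symmetric in the agents and, by time sharing, convex. Hence $\Delta_L(R)\le\Delta$ if and only if $S_L(\Delta)\le LR$.

**Definition 3 (Panels and schemes).** A *test channel* $V$ maps $\hat X$ to a finite variable $U$. Its *cost* is $c(V)=I(\hat X;U|X)$, and $V_x$ is the law of $U$ given $X=x$.

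A *panel* assigns a test channel $V_l$ to each agent. Its cost is $\sum_lc(V_l)$. Given $X=x$, its output $U=(U_1,\dots,U_L)$ has law $P_x=\prod_lV_{l,x}$.

A *scheme* consists of a finite variable $T$, independent of nature, and for each value $t$ a panel and a randomized map from $U$ to $Y$. Its cost is the average panel cost. It *induces* the channel $r=p_{Y|X}$.

The next lemma is the form of [6]–[8] that we need.

**Lemma 1.**

(a) If a scheme of cost $c$ induces $r$, then $S_L(d(r,q))\le I(X;U|T)+c\le H(X)+c$.

(b) If $S_L(\Delta)<\infty$ and $\epsilon>0$, some scheme has $d(r,q)\le\Delta+\epsilon$ and $I(X;Y)+c\le S_L(\Delta)+\epsilon$.

*Proof:* See Appendix B. ∎

## III. Finite Number of Agents

This section determines the region in the basic binary case.

**Definition 4 (Binary symmetric setup).** All alphabets are $\{-1,1\}$ and $X$ is uniform. The channels $W$ and $q$ are binary symmetric, with input-output correlations $\rho\in(0,1)$ and $\theta\in[0,1]$. With $h$ the binary entropy, put
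$$\tau=\frac{\max\{\theta-2\Delta,0\}}{\rho},\qquad \phi(z)=\log2-h\Big(\frac{1-z}2\Big)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)} .$$

**Theorem 1.** In the binary symmetric setup, the following hold for nonnegative rates.

(a) For $L=2$, the tuple $(R_1,R_2,\Delta)$ is achievable if and only if $\tau\le1$ and $R_1+R_2\ge\phi(\tau)$.

(b) For every $L$ and $\tau\le1/2$, the tuple $(R_1,\dots,R_L,\Delta)$ is achievable if and only if $\sum_lR_l\ge\phi(\tau)$.

(c) There is $\tau_1=\tau_1(\rho)<1$ such that $S_L(\Delta)<\phi(\tau)$ whenever $L\ge3$ and $\tau_1<\tau\le1$.

*Proof:* See Appendix A. ∎

**Remark 1.** The converse uses only $\mathbb E[XY]$, so it applies to Hamming distortion $D$. With crossover probability $p=(1-\rho)/2$, the two-agent CEO region is
$$R_1+R_2\ge\log2-h\Big(\frac{D-p}{1-2p}\Big),\qquad p\le D\le\tfrac12 .$$
For $\frac14+\frac p2\le D\le\frac12$, the same bound on the sum rate describes the region for every $L$.

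**Remark 2.** Read as a condition on individual rates, the suggestion in [1, Remark 1] fails by time sharing. Read as a statement about the sum rate, it is true in cases (a) and (b) and false in case (c). We do not claim that the constant $1/2$ is optimal.

## IV. Infinite Number of Agents

From now on the finite alphabets are arbitrary, and $W$ may have zero entries.

**Definition 5 (Coordination capacity region for $L\to\infty$).** The region $C^P$ is the closure of the set of pairs $(R,q)$ for which $\Delta_L(R)\to0$.

**Definition 6 (Consistent and regular targets).** The target is *consistent* if $W_x=W_{x'}$ implies $q_x=q_{x'}$. Let $\mathcal W_x$ and $\mathcal Q_x$ be the supports of $W_x$ and $q_x$. A *conflict* is a set $A\subseteq\mathbb X$ with
$$\bigcap_{x\in A}\mathcal W_x\ne\emptyset,\qquad\bigcap_{x\in A}\mathcal Q_x=\emptyset .$$
A consistent target is *regular* if it has no conflict and $\mathcal W_x\subseteq\mathcal W_{x'}$ implies $\mathcal Q_x\subseteq\mathcal Q_{x'}$.

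**Theorem 2.** We have $C^P=\{(R,q):R\ge0,\ q\text{ consistent}\}$. Moreover, the following are equivalent:

1. $q$ is regular;
2. $S_L(0)<\infty$ for some finite $L$;
3. $S_\infty(\Delta)$ stays bounded as $\Delta\downarrow0$.

*Proof:* See Appendix A. ∎

**Remark 3.** Neither the Markov chain nor the positive rate in [1, Theorem 2] is needed. This first assertion can also be deduced from [2], and it shows that the informative quantity is the sum rate. For a positive $W$, a consistent target has finite sum rate exactly when all its rows have the same support.

## V. Imperfect Empirical Coordination

We now measure how fast $\Delta$ can decrease for consistent targets that are not regular. We merge actions with equal rows of $W$, so that **the rows of $W$ are distinct**. Given the merged sequence, $X^n$ is independent of $Y^n$. By the law of large numbers, merging therefore leaves the region of a consistent target unchanged.

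### A. Arbitrary targets

**Definition 7 (Selections and tasks).** A *selection* is a map $f$ with $f(x)\in\mathcal Q_x$ for all $x$. An *exclusion* of $f$ is an ordered pair $(x,x')$ with $\mathcal W_x\subseteq\mathcal W_{x'}$ and $f(x)\notin\mathcal Q_{x'}$. The *tasks* of $f$ are its exclusions and all conflicts.

A *mixture* $\mu$ is a finitely supported distribution on test channels, with cost $c(\mu)=\mathbb E_\mu c(V)$. Under $\mu$, an exclusion has *value* $\mathbb E_\mu D(V_x\|V_{x'})$. A conflict $A$ has value
$$\sup_s\mathbb E_\mu\psi_s(V),\qquad\psi_s(V)=-\log\sum_u\prod_{x\in A}V_x(u)^{s_x},$$
where $s$ ranges over positive PMFs on $A$. Let $e_f(\mu)$ be the least value of a task of $f$, or $\infty$ if $f$ has no task. Values on a panel are defined in the same way, with the sum over agents in place of $\mathbb E_\mu$.

Thus $q$ is regular exactly when no selection has a task.

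**Definition 8 (Fidelity exponent).** A measure $\pi$ on selections has *marginals* $\sum_f\pi(f)\mathbf 1\{f(x)=y\}$. Define
$$E(R)=\sup\ \min_{f:\pi(f)>0}e_f(\mu_f).$$
The supremum is over PMFs $\pi$ with marginals $q$ and mixtures $(\mu_f)$ with $\sum_f\pi(f)c(\mu_f)\le R$.

**Theorem 3.** Let $W$ have distinct rows, let $q$ not be regular, and put $R_0=\log|\hat{\mathbb X}|$. There is $K$ such that
$$\Big|\log\frac1{\Delta_L(R)}-LE(R)\Big|\le K(LR)^{3/4}$$
whenever $0<R\le R_0$ and $LR\ge K$. The limit $\alpha=\lim_{R\downarrow0}E(R)/R$ exists in $(0,\infty)$, and
$$\lim_{\Delta\downarrow0}\frac{S_\infty(\Delta)}{\log(1/\Delta)}=\frac1\alpha .$$

*Proof:* See Appendix A. ∎

**Remark 4.** The value of a conflict is a multivariate Chernoff divergence, known from hypothesis exclusion without rate limits [13]; see also [14]. Exclusions are tests of Stein type, and $\pi$ decides how often each must be paid for. For $Y=X$ and positive $W$, the constant $\alpha$ is the exponent of [2].

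As an example of a random target, take $X$ and $W$ as in Definition 4, and let $q$ be an erasure channel with erasure probability $\eta\in(0,1)$. There is no conflict, and each unerased input contributes one exclusion, for an average of $2(1-\eta)$. By (2) below, the two divergences sum to at most $8\rho^2c(V)/(1-\rho^2)$. Very noisy binary symmetric test channels approach this bound with equal divergences. Erasing both inputs together is therefore optimal as $R\downarrow0$, and
$$\alpha=\frac{4\rho^2}{(1-\eta)(1-\rho^2)} .$$

### B. Deterministic targets

**Theorem 4.** Let $W$ be positive with distinct rows, and let the target be $Y=f(X)$ for a nonconstant $f$. As $\Delta\downarrow0$,
$$S_\infty(\Delta)=\frac1\alpha\Big(\log\frac1\Delta-\frac12\log\log\frac1\Delta\Big)+O(1).$$

*Proof:* See Appendix A. ∎

**Remark 5.** For these channels, the least error frequency in the CEO problem with unlimited agents and sum rate $S$ is thus $\Theta(S^{-1/2}e^{-\alpha S})$. The result of [2] is $e^{-\alpha S+o(S)}$.

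## Appendix A: Proofs of Theorems 1–4

### Proof of Theorem 1

**Achievability.** One agent uses a binary symmetric test channel of correlation $\tau$, and $Y=U$. By Lemma 1(a) with one agent, rate $\phi(\tau)$ suffices. Time sharing splits this rate among the agents in any proportion.

**Setup of the converse.** Fix a panel and let $Z_l=\mathbb E[\hat X_l|U_l]$. This variable has mean zero, and $\mathbb E[X|U_l]=\rho Z_l$. Define
$$\gamma(z)=\frac{2(\phi(z)-\phi(\rho z))}{1-\rho^2}=\sum_{k\ge1}\beta_kz^{2k},\qquad\beta_k=\frac{1+\rho^2+\dots+\rho^{2k-2}}{k(2k-1)} .$$
Then $\rho^{2k-2}\le(2k-1)\beta_k\le1$. Put $c_l=\mathbb E\gamma(Z_l)$ and $\bar c=\sum_lc_l$. Since $c(V_l)=I(\hat X_l;U_l)-I(X;U_l)$, the panel costs $(1-\rho^2)\bar c/2$. The same posterior-mean form of the cost is used in [12].

For a set $J$ of agents let $Z_J=\mathbb E[X|U_J]/\rho$, so that $P_x(u_J)=P(u_J)(1+x\rho Z_J)$. Multiplying these expressions for $J$ and $J^c$ gives
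$$\zeta:=\rho^{-1}\|P_1-P_{-1}\|_{TV}=\mathbb E|Z_J+Z_{J^c}|,\tag{1}$$
where on the right the two variables are taken *independent*. Every decoder has $\mathbb E[XY]\le\rho\zeta$.

Let $j(z)=\rho^{-1}z\operatorname{artanh}(\rho z)$. Comparing power series gives $j\le\gamma$ on $[-1,1]$. For the laws of $U_J$, additivity of divergence yields
$$\frac{D(P_1\|P_{-1})+D(P_{-1}\|P_1)}{4\rho^2}=\mathbb Ej(Z_J)=\sum_{l\in J}\mathbb Ej(Z_l)\le\sum_{l\in J}c_l .\tag{2}$$
Keeping two terms of the series of $j$, we obtain
$$\mathbb EZ_J^2+\tfrac{\rho^2}3(\mathbb EZ_J^2)^2\le\sum_{l\in J}c_l .\tag{3}$$

**Two agents.** By (1) and Lemma 2(a) in Appendix B, $\zeta^{2k}\le\mathbb EZ_1^{2k}+\mathbb EZ_2^{2k}$ for every $k$. Letting $k\to\infty$ gives $\zeta\le1$. Summing with weights $\beta_k$ gives
$$\bar c\ge\gamma(\zeta).\tag{4}$$

**Any number of agents.** Let $\Gamma$ equal $\gamma$ on $[0,\frac12]$ and continue along its tangent on $[\frac12,\infty)$. It is convex and increasing, and $\Gamma\le\gamma$ on $[0,1]$. Since $k\beta_k\le2/3$ for $k\ge2$,
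$$\Gamma'(z)\le\tfrac{22}9\min\{z,\tfrac12\},\qquad\Gamma(z)\le\tfrac{11}9z^2 .$$
We claim that
$$\bar c\ge\Gamma(\zeta).\tag{5}$$
If $\bar c=0$ then $\zeta=0$, so assume $\bar c>0$.

*Case 1: some agent, say the first, has $c_1>2\bar c/3$.* Define $\nu>0$ by $\Gamma(\nu)=c_1$. Jensen's inequality gives $\gamma(\sqrt{\mathbb EZ_1^2})\le c_1$, so $\mathbb EZ_1^2\le\nu^2$. Also $c'=\bar c-c_1\le c_1/2\le\frac{11}{18}\nu^2$. By (1), (3) and Lemma 2(b),
$$\zeta\le\nu+\frac{c'}{3\nu}\le\frac{65}{54}\nu .$$
On $[0,\frac{65}{54}\nu]$ we have $\Gamma'\le\frac{22}9\cdot\frac{65}{54}\nu<3\nu$. Hence $\Gamma(\zeta)\le c_1+c'=\bar c$.

*Case 2: every $c_l\le2\bar c/3$.* Some set $J$ has $\sum_{l\in J}c_l\in[\bar c/3,2\bar c/3]$. Indeed, either one agent qualifies, or we add agents until the sum first reaches $\bar c/3$.

Let $a\ge b>0$ be the numbers for which $a+\rho^2a^2/3$ and $b+\rho^2b^2/3$ equal the two group sums. Then $b\ge a/2$. The function $(1+v/3)^2/(1+v)$ decreases on $[\frac12,1]$, so (1), (3) and Lemma 2(b) give $\zeta^2\le\frac{49}{54}(a+b)$. Therefore
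$$\bar c\ge a+b+\tfrac{\rho^2}6(a+b)^2\ge\chi(\zeta),\qquad\chi(z):=\tfrac{54}{49}z^2+\tfrac{\rho^2}6z^4 .$$
For $0\le z\le3/5$,
$$\gamma(z)-\tfrac{\rho^2}6z^4\le z^2\Big(1+\frac{z^2}6+\frac{z^4}{5(1-z^2)}\Big)\le1.1005\,z^2\le\tfrac{54}{49}z^2 ,$$
so $\chi\ge\Gamma$ there. For $z\ge3/5$ we have $\chi'>1.3>11/9\ge\Gamma'$. This proves (5).

**Completion of the converse.** Assume $\tau>0$ and take $0<\tau'<\tau$. Lemma 1(b), with small $\epsilon$, gives a scheme with $\mathbb E[XY]\ge\rho\tau'$. The average of $\zeta$ over $T$ is then at least $\tau'$. For $L=2$ this forces $\tau\le1$.

In case (a) average (4) over $T$, and in case (b) average (5). By Jensen's inequality, the scheme costs at least $\phi(\tau')-\phi(\rho\tau')$. Fano's inequality gives $I(X;Y)\ge\phi(\rho\tau')$. Thus $S_L(\Delta)+\epsilon\ge\phi(\tau')$. Let $\epsilon\downarrow0$ and $\tau'\uparrow\tau$.

**Part (c).** Let $\sigma(z)$ be the least three-agent sum rate for perfect coordination to the binary symmetric target of correlation $\rho z$. This function is convex, and $\sigma\le\phi$ on $[0,1]$. Majority voting shows that it is finite up to $z=(3-\rho^2)/2>1$. Its left derivative is therefore bounded on $[\frac12,1]$.

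If $\sigma(\tau)=\phi(\tau)$, that derivative at $\tau$ is at least $\phi'(\tau)=\operatorname{artanh}\tau$. This is impossible when $\tau$ is close to or equal to 1. Finally, $S_L(\Delta)\le\sigma(\tau)$ for $L\ge3$. ∎

### Proof of Theorem 3

**Setup.** Mixing with the constant test channel scales costs and values by the same factor. Hence $E(R)/R$ is nonincreasing.

Let $e_0$ be the least value of any task under the identity test channel. It is positive because the rows of $W$ are distinct, and finite by Lemma 3(a). For $0\le e\le e_0$, let $\mu^{(e)}$ put weight $e/e_0$ on the identity and the rest on the constant channel. It gives every task a value of at least $e$, at cost at most $R_0e/e_0$.

If $\pi$ has marginals $q$, any given task belongs to selections whose total mass is at least the least positive entry of $q$. Data processing and Lemma 3(a) now give
$$e_0R/R_0\le E(R)\le\min\{e_0,KR\},\qquad0<R\le R_0 .$$
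Thus $\alpha$ exists in $(0,\infty)$, and $E(R)\le\alpha R$.

Write $S=LR$ and $\delta=S^{3/4}$, with $S$ large. Define the *leak* of a channel $r$ as $\sum_xr_x(\mathbb Y\setminus\mathcal Q_x)$.

**Converse.** Let $\lambda=\min\{\log(1/\Delta_L(R)),2\alpha S\}$. It suffices to prove $\lambda\le LE(R)+K\delta$, since the right side is below $2\alpha S$. We may assume $\lambda'=\lambda-K_1\delta>0$, where $K_1\ge3$ is fixed below.

Lemma 1(b) gives a scheme of cost at most $S+1$ with $d(r,q)\le2e^{-\lambda}$. For $T=t$, let $r^t$ be the induced channel, $c^t$ the panel cost, and $\mu^t$ the empirical distribution of the panel's test channels. Call $t$ *good* if $r^t$ has leak at most $e^{-\lambda+\delta}$. By Markov's inequality, $T$ is good except with probability $Ke^{-\delta}$.

Fix a good $t$. For a conflict $A$, every output lies outside $\mathcal Q_x$ for some $x\in A$. The leak is therefore at least $\sum_u\min_{x\in A}P_x(u)$. By Lemma 3(b) and $\lambda\le2\alpha S$, every conflict has value at least $\lambda'$ on this panel, for a suitable $K_1$.

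Next suppose that $\mathcal W_x\subseteq\mathcal W_{x'}$ and $D(P_x\|P_{x'})<\lambda'$. Split the outputs according to whether $\log(P_x/P_{x'})\le\lambda-2\delta$. Chebyshev's inequality and Lemma 3(a) give
$$r^t_x(\mathbb Y\setminus\mathcal Q_{x'})\le e^{\lambda-2\delta}e^{-\lambda+\delta}+Kc^t/\delta^2 .\tag{6}$$

Given $T$, draw a map $F$ with independent values $F(x)\sim r^T_x$. Let $\mathcal G$ be the event that $T$ is good, $F$ is a selection, and $Le_F(\mu^T)\ge\lambda'$. The map fails to be a selection with probability at most $Ke^{-\lambda}$. Averaging (6) then gives $\Pr(\mathcal G^c)\le KS^{-1/2}$.

The measure $\pi'(f)=\Pr(\mathcal G,F=f)$ has marginals $q'$ that are within $KS^{-1/2}$ of $q$ and vanish wherever $q$ does. Choose $\epsilon=KS^{-1/2}$ with $(1-\epsilon)q'\le q$. The rows of $q-(1-\epsilon)q'$ have a common sum of at most $KS^{-1/2}$. They are the marginals of a product measure $\pi''$ on selections with that total mass. Hence $\pi=(1-\epsilon)\pi'+\pi''$ is a PMF with marginals $q$.

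For large $S$, every task belongs to some $f$ with $\pi'(f)>0$. Data processing gives $\lambda'/L\le e_0$, so $\mu^{(\lambda'/L)}$ is defined, and it costs at most $KR$. Let $\mu_f$ be the cheapest of this mixture and the $\mu^t$ with $\Pr(\mathcal G,F=f,T=t)>0$. Then $e_f(\mu_f)\ge\lambda'/L$ for every $f$, and
$$\sum_f\pi(f)c(\mu_f)\le\frac{S+1}L+KS^{-1/2}R\le(1+KS^{-1/2})R .$$
Since $E(R)/R$ is nonincreasing, $\lambda'\le(1+KS^{-1/2})LE(R)\le LE(R)+K\delta$.

**Encoder design.** Take $(\pi,\mu_f)$ within $1/L$ of the supremum defining $E(R)$. For each $f$ and each conflict, fix $s$ within $1/L$ of its supremum. By Carathéodory's theorem, we can reduce each $\mu_f$ to at most $K$ atoms while keeping its cost, its divergences and these $\mathbb E_\mu\psi_s$. Such a grouping of the agents is also used in [2], [5].

Put $\epsilon=S^{-1/4}$. The panel for $f$ contains $\lfloor(1-\epsilon)L\mu_f(V)\rfloor$ copies of each $V$ and $m=\lceil\sqrt S\rceil$ additional identity channels. The other agents are silent. There are enough agents because $\epsilon L\ge\delta/R_0$.

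By Lemma 3(a), rounding lowers each value by at most $K$. So every task of $f$ has value at least $\lambda+\delta$, where now $\lambda=LE(R)-K_2\delta$ for a suitable constant $K_2$.

**Decoder design.** Let $\tilde x$ be the action whose row of $W$ is nearest to the type of the $m$ uncompressed observations. Output $f(\tilde x)$ if
$$P_{x'}(u)\le e^{-\lambda}P_{\tilde x}(u)\quad\text{for every $x'$ with }f(\tilde x)\notin\mathcal Q_{x'} .\tag{7}$$
Otherwise output a $y$ that attains
$$\omega(u)=\min_y\ \max_{x':\,y\notin\mathcal Q_{x'}}P_{x'}(u),$$
where an empty maximum is zero.

**Performance analysis.** Outputs accepted by (7) contribute at most $|\mathbb X|^2e^{-\lambda}$ to the leak. The others contribute at most $|\mathbb X|\sum_u\omega(u)$.

If $\omega(u)>0$, the set $A=\{x:P_x(u)\ge\omega(u)\}$ is a conflict. Indeed, no $y$ lies in all its $\mathcal Q_x$, while an uncompressed observation lies in all its $\mathcal W_x$. Hence $\omega(u)\le\sum_A\min_{x\in A}P_x(u)$, summed over conflicts. By Lemma 3(b), the total leak is at most $Ke^{-\lambda}$.

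Given $X=x$, the output differs from $f(x)$ only in the following cases.

- The estimate $\tilde x$ is wrong. By Hoeffding's inequality, this has probability at most $Ke^{-m/K}$.
- The estimate is right, but (7) fails for an $x'$ with $\mathcal W_x\not\subseteq\mathcal W_{x'}$. Then all $m$ observations lie in $\mathcal W_{x'}$, which has probability at most $e^{-m/K}$.
- The estimate is right, but (7) fails for an exclusion $(x,x')$. By Chebyshev's inequality and Lemma 3(a), this has probability at most $K\delta^{-2}$ times the panel cost.

Time sharing according to $\pi$ therefore induces a channel $r$ with leak at most $Ke^{-\lambda}$ and $d(r,q)\le KS^{-1/2}$. The cost is at most $S-\delta+K\sqrt S$.

**Correction inside the support.** Let $\mathcal F$ be the polytope of channels whose rows are supported in the sets $\mathcal Q_x$. The target lies in its relative interior.

For $q'\in\mathcal F$, repeat the construction with the mixture $\mu^{(E(R))}$ for every selection and with weights $\prod_xq'_x(f(x))$. This induces a channel $B(q')$ that is continuous in $q'$. Its leak is at most $Ke^{-\lambda}$, its distance from $q'$ is at most $KS^{-1/2}$, and its cost is at most $KS$.

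Let $\Pi$ be the affine map that moves the mass of row $x$ outside $\mathcal Q_x$ to a fixed element of $\mathcal Q_x$. With $\beta=S^{-1/3}$, consider
$$q'\longmapsto q+\frac{1-\beta}\beta(q-\Pi r)+q'-\Pi B(q').$$
Its values lie in the affine hull of $\mathcal F$ and within $KS^{-1/6}$ of $q$, so it maps $\mathcal F$ into itself. Brouwer's theorem gives a fixed point $q'$.

The channel $r^*=(1-\beta)r+\beta B(q')$ then satisfies $\Pi r^*=q$. Thus $d(r^*,q)$ is at most the leak of $r^*$, which is at most $Ke^{-\lambda}$. The cost is at most $S-\delta+KS^{2/3}\le S-H(X)$. Lemma 1(a) gives $\Delta_L(R)\le Ke^{-\lambda}$, as required.

**Sum rate.** For fixed $S$, the quantity $\Delta_L(S/L)$ is nonincreasing in $L$, and $LE(S/L)\to\alpha S$. Hence $\inf_L\Delta_L(S/L)=\exp(-\alpha S+O(S^{3/4}))$. Inverting gives the last assertion. ∎

### Proof of Theorem 2

Every induced channel is consistent, and the consistent channels form a closed set. By Lemma 1(b), an inconsistent target has $S_\infty(\Delta)=\infty$ for small $\Delta$. For a consistent target, merge equal rows as in Section V.

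If $q$ is not regular, Theorem 3 gives $\Delta_L(R)\to0$ for every $R>0$, and $S_\infty(\Delta)\to\infty$.

If $q$ is regular, use $m$ identity channels and the decoder above with $e^{-\lambda}=0$. There is no conflict, so the leak is zero. There is no exclusion, so the corresponding map $B:\mathcal F\to\mathcal F$ satisfies $d(B(q'),q')\le Ke^{-m/K}$. For large $m$, the map $q'\mapsto q+q'-B(q')$ sends $\mathcal F$ into itself. At a fixed point, $B(q')=q$. Lemma 1(a) gives $S_m(0)<\infty$. Hence $S_\infty$ is bounded, and $\Delta_L(R)=0$ for every $R>0$ and all large $L$. ∎

### Proof of Theorem 4

**Setup.** The only selection is $f$, and $d(r,q)=\Pr(Y\ne f(X))$. Call $\{x,x'\}$ *separated* if $f(x)\ne f(x')$. Separated pairs are conflicts.

Every conflict contains a separated pair and has at least its value, by continuity in $s$. By Jensen's inequality, an exclusion also has at least the value of the corresponding pair. So $e_f$ is the least value of a separated pair, and $\alpha=\sup_{c(\mu)>0}e_f(\mu)/c(\mu)$. The function $g(z)=(1+z)^{-1/2}e^{-z}$ is convex and decreasing on $[0,\infty)$.

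**Converse.** On a panel of cost $c$, some separated pair has value at most $\alpha c$. By Lemma 3(c), the error probability is at least $g(\alpha c)/K$. Lemma 1(b) and Jensen's inequality give $2\Delta\ge g(\alpha S_L(\Delta)+\alpha)/K$ for every $L$ with $S_L(\Delta)<\infty$.

**Achievability.** For large $S$, choose $\mu$ with $e_f(\mu)/c(\mu)\ge\alpha-1/S$. As before, it may be taken to have at most $K$ atoms. Use $\lfloor(S-H(X))\mu(V)/c(\mu)\rfloor$ copies of each $V$.

The cost is at most $S-H(X)$, and every separated pair has value at least $\alpha S-K$. Apply $f$ to the maximum likelihood estimate of $X$. By the union bound and Lemma 3(c), the error probability is at most $Kg(\alpha S)$. Lemma 1(a) gives $S_\infty(Kg(\alpha S))\le S$.

Inverting $g$ in the two bounds proves the theorem. ∎

## Appendix B: Auxiliary Results

### Proof of Lemma 1

(a) We use the Berger–Tung theorem in its typicality form ([6], [7]; for $L$ encoders see also the proof of [5, Proposition 1]). For a fixed panel, any sum rate above $I(\hat X_1,\dots,\hat X_L;U)$ lets the decoder recover a sequence $U^n$ whose joint type with $X^n$ converges in probability to $p_{X,U}$.

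By conditional independence, this threshold is $I(X;U)$ plus the panel cost. Apply the randomized map to each symbol and time-share over $T$. The joint type of the actions converges to $p_0r$. Finally, fix the decoder's randomness at a value that is no worse than the average.

(b) We follow [2], [8]. Given a code, let $i$ be a uniform time index. Put $T=(i,(X_k)_{k\ne i})$ and $U_l=M_l$, and let $X,\hat X_l,Y$ be the symbols at time $i$. Given $T$, the observations at other times are independent across agents and independent of the symbols drawn by nature at time $i$. So this is a scheme.

It induces the expected joint type, and convexity bounds $d(r,q)$ by the code's expected distance. Moreover,
$$\sum_l\log|\mathcal M_l|\ge I(X^n;M_1,\dots,M_L)+\sum_lI(\hat X_l^n;M_l|X^n).$$
The first term is at least $nI(X;Y)$. The symbols of $\hat X_l^n$ are independent given $X^n$, so the $l$-th summand is at least $\sum_kI(\hat X_{l,k};M_l|X^n)=nI(\hat X_l;U_l|X,T)$. ∎

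### Two inequalities for independent variables

For $a\ge b\ge0$ define $N(a,b)=N(b,a)=\sqrt a+b/(3\sqrt a)$, with $N(0,0)=0$. Part (b) below is in the spirit of the Friedgut–Kalai–Naor theorem and its extensions [15].

**Lemma 2.** Let $Z_1,Z_2$ be independent, finitely valued and of mean zero.

(a) For every integer $k\ge1$, $(\mathbb E|Z_1+Z_2|)^{k+1}\le\mathbb E|Z_1|^{k+1}+\mathbb E|Z_2|^{k+1}$.

(b) If $\mathbb EZ_1^2\le a$ and $\mathbb EZ_2^2\le b$, then $\mathbb E|Z_1+Z_2|\le N(a,b)$.

*Proof:* **Reduction to two points.** For $b>0$, the derivative of $N$ in $a$ equals $1/(3\sqrt b)$ on $[0,b]$. On $[b,\infty)$ it equals $\frac12a^{-1/2}-\frac b6a^{-3/2}$, which starts at the same value, decreases and stays positive. Also $N(a,0)=\sqrt a$. So $N$ is nondecreasing and concave in each argument.

A finitely supported law of mean zero is a mixture of mean-zero laws on at most two points. By Jensen's inequality, applied to one variable at a time, it suffices to treat such laws, with $a$ and $b$ equal to the second moments.

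Let $m_i=\mathbb E|Z_i|$. If one variable vanishes, or if $\mathbf 1\{Z_1+Z_2\ge0\}$ depends on only one variable, then $\mathbb E|Z_1+Z_2|\le\max\{m_1,m_2\}$ and both claims hold.

Otherwise, after changing both signs if necessary, the sum is positive only when both variables are positive. With $r=\Pr(Z_1>0)$ and $s=\Pr(Z_2>0)$,
$$\mathbb E|Z_1+Z_2|=sm_1+rm_2,\qquad\mathbb E|Z_1|^{k+1}=\tfrac12m_1^{k+1}\big[(2r)^{-k}+(2-2r)^{-k}\big],\tag{8}$$
and similarly for $Z_2$. Replacing $r$ by $\max\{r,1-r\}$ does not lower the first expression and preserves the second. The same holds for $s$. So we may take $r=(1+x)/2$ and $s=(1+y)/2$ with $x,y\in[0,1)$.

**Part (a).** The weights $w_1=s(1-x)/(1-xy)$ and $w_2=r(1-y)/(1-xy)$ sum to one. By convexity,
$$(sm_1+rm_2)^{k+1}\le(sm_1)^{k+1}w_1^{-k}+(rm_2)^{k+1}w_2^{-k}.$$
By (8) and symmetry, it remains to show that
$$(1+y)(1-xy)^k\le1+\Big(\frac{1-x}{1+x}\Big)^k .$$
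The left side is at most $(1+y)/(1+kxy)$. If $kx\ge1$, this is at most 1. If $kx<1$, it increases with $y$ and is at most $1+\frac{1-kx}{1+kx}$. The claim then follows from $\operatorname{artanh}(kx)\ge k\operatorname{artanh}x$.

**Part (b).** Assume $a\ge b$, and put $\sigma=2\sqrt{r(1-r)}$ and $\kappa=3r^2$. By (8), $m_1=\sigma\sqrt a$ and $m_2=2\sqrt{s(1-s)b}$. The arithmetic-geometric mean inequality gives
$$sm_1+rm_2\le\big[s\sigma+\kappa s(1-s)\big]\sqrt a+\frac b{3\sqrt a}.$$
If $\kappa\le1$, the bracket is at most $s(2-s)\le1$. If $\kappa>1$, it is at most $(\sigma+\kappa)^2/(4\kappa)$. This is at most 1 when $(\sqrt\kappa-1)^2\le1-\sigma$, that is, when
$$\sqrt3\,r-1\le\frac{2r-1}{\sqrt r+\sqrt{1-r}} .$$
The denominator is at most $\sqrt2$ on $[0.5,0.9]$ and at most $4/3$ on $[0.9,1]$. The two resulting linear inequalities hold at the endpoints of their intervals. ∎

### Estimates that are uniform over panels

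The test channels in our converses are arbitrary and vary with $L$, so the constants below must not depend on the panel. For i.i.d. observations, the exponent in part (b) is that of [13]. Part (c) uses the method of Bahadur and Rao [16].

**Lemma 3.** Let $w$ be the least positive entry of $W$.

(a) If $\mathcal W_x\subseteq\mathcal W_{x'}$, then $D(V_x\|V_{x'})\le\min\{Kc(V),\log\frac1w\}$ and $\operatorname{Var}_{V_x}\log(V_x/V_{x'})\le Kc(V)$. For a conflict, $0\le\psi_s(V)\le\min\{Kc(V),\log\frac1w\}$.

(b) If a conflict $A$ has value $C$ on a panel, then
$$e^{-C-K(1+C)^{3/4}}\le\sum_u\min_{x\in A}P_x(u)\le e^{-C}.$$

(c) If in addition $W$ is positive and $|A|=2$, this sum is within a factor $K$ of $(1+C)^{-1/2}e^{-C}$.

*Proof:* (a) Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $D(P\|Q)$. Since
$$c(V)=\sum_{x,\hat x}p_0(x)W_x(\hat x)D(V(\cdot|\hat x)\|V_x),$$
we have $\mathsf H^2(V(\cdot|\hat x),V_x)\le Kc(V)$ for $\hat x\in\mathcal W_x$.

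On $[0,1/w]$, both $z\log z-z+1$ and $z\log^2z$ are at most $K(\sqrt z-1)^2$. Hence, whenever $P\le Q/w$, both $D(P\|Q)$ and $\mathbb E_P\log^2(P/Q)$ are at most $K\mathsf H^2(P,Q)$, and $D(P\|Q)\le\log\frac1w$.

If $\mathcal W_x\subseteq\mathcal W_{x'}$, then $V_x\le V_{x'}/w$, and the triangle inequality gives $\mathsf H^2(V_x,V_{x'})\le Kc(V)$. This proves the first two claims.

For a conflict, take $\hat x\in\bigcap_{x\in A}\mathcal W_x$. Then $V(\cdot|\hat x)\le V_x/w$ for $x\in A$. Hölder's and Jensen's inequalities give $0\le\psi_s(V)\le\sum_xs_xD(V(\cdot|\hat x)\|V_x)$, and the last claim follows.

(b) The upper bound follows from $\min_xP_x\le\prod_xP_x^{s_x}$.

For the lower bound, put $\Psi(s)=\sum_l\psi_s(V_l)\in[0,C]$ and $\delta=(1+C)^{3/4}$. Let $s$ maximize $\Psi(s)+\delta\sum_x\log s_x$. The maximizer lies in the interior of the simplex. Define the product measure $Q=e^{\Psi(s)}\prod_xP_x^{s_x}$.

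Stationarity says that $D(Q\|P_x)+\delta/s_x$ does not depend on $x$. Since $\sum_xs_xD(Q\|P_x)=\Psi(s)$, the common value is $\Psi(s)+|A|\delta$. Therefore
$$D(Q\|P_x)\le C+|A|\delta,\qquad s_x\ge\sigma:=\frac\delta{C+|A|\delta}.$$

For distinct $x,x'\in A$ let $\xi_l=\log(V_{l,x}/V_{l,x'})$. Moving mass $\sigma$ between $s_x$ and $s_{x'}$ leaves a PMF. Hölder's inequality therefore gives $\mathbb E_Qe^{\pm\sigma\xi_l}\le e^{\psi_s(V_l)}$. Averaging the two signs,
$$\tfrac12\sigma^2\mathbb E_Q\xi_l^2\le e^{\psi_s(V_l)}-1\le\psi_s(V_l)/w .$$
Summing over agents yields $\operatorname{Var}_Q\log(P_x/P_{x'})\le2C/(w\sigma^2)\le K\delta^2$.

Hence $\log(Q/P_x)=\Psi(s)+\sum_{x'}s_{x'}\log(P_{x'}/P_x)$ also has variance at most $K\delta^2$. By Chebyshev's inequality, with $Q$-probability at least $1/2$ it is at most $C+K\delta$ for all $x\in A$. Summing $\min_xP_x$ over this event proves the lower bound.

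(c) Let $A=\{x,x'\}$ and assume $C>0$, the case $C=0$ being trivial. Write $s=s_x\in[0,1]$, and let $Q_s$ be the tilted measure above. Now $|\xi_l|\le\log\frac1w$, $\Psi(0)=\Psi(1)=0$, and $-\Psi''(s)=\sum_l\operatorname{Var}_{Q_s}\xi_l$. Each one-agent marginal of $Q_s$ changes by a factor of at most $w^{-2}$ as $s$ varies. So does $\Psi''$.

Let $s$ maximize $\Psi$. Under $Q_s$, the sum $\xi=\sum_l\xi_l$ has mean zero and variance $v=-\Psi''(s)$. By Taylor's formula, $C$ is within constant factors of both $s^2v$ and $(1-s)^2v$. Thus $v$ is within a constant factor of $C$, and $s$ is bounded away from 0 and 1. We have
$$\sum_u\min\{P_x,P_{x'}\}=e^{-C}\,\mathbb E_{Q_s}\min\{e^{(1-s)\xi},e^{-s\xi}\},$$
and the minimum on the right lies between $e^{-|\xi|}$ and $e^{-|\xi|/K}$.

The summands of $\xi$ are independent and bounded. By the Berry–Esseen theorem, the distribution function of $\xi/\sqrt v$ is within $K/\sqrt v$ of the standard normal one. Every unit interval thus contains $\xi$ with probability at most $K/\sqrt{1+v}$, which gives the upper bound.

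For a large constant $K_3$ and all large $v$, the same theorem gives $Q_s(|\xi|\le K_3)\ge1/\sqrt v$, which gives the lower bound. For bounded $v$, the lower bound follows from Chebyshev's inequality. ∎
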